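# Sharp Knot Counts for Vector-Valued Splines under General Total-Variation Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guillemet and Unser showed that splines solve inverse problems for $\mathbb R^D$-valued functions regularized by an inner or an outer total-variation norm. With $m\ge1$ measurements beyond the dimension of the null space, their theorem gives $m$ knots for inner norms and $Dm$ for outer norms. We determine how far it extends over all weak\*-lower-semicontinuous norms on vector measures that are invariant under sign changes and relabeling of positions. The number of knots needed, in the worst case over admissible measurements and data, is either infinite for every $m$ or equal to $sm+c$ for all large $m$, with integers $s\ge1$ and $c\ge0$. Every such pair occurs for $D=2$. The count $m$ characterizes inner norms. Outer norms need at most $m+D-1$ knots, which is sharp. For the Euclidean semivariation and $D\ge2$, an open set of five-sample interpolation problems has no spline solution. If the regularizer may exceed its optimal value by a factor $1+\varepsilon$, then $m+O_D(\varepsilon^{-(D-1)/2})$ knots suffice for every norm of the class, and for $D\ge2$ this order is attained by one of them.

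**Keywords:** vector splines, representer theorems, semivariation, lower bounds

**MSC Classification:** 41A15, 46G10, 46N10, 52A27

## 1 Introduction

We study the recovery of a function $f:\mathbb R\to\mathbb R^D$ from data $y\in\mathbb R^M$, as an element of the solution set

$$\mathcal V=\operatorname*{argmin}_f\ E(y,\mathbf Vf)+\lambda R(\mathbf Lf).\tag{1}$$

Here, $\mathbf V$ models the acquisition, $E$ measures the misfit, $\mathbf L$ is a square matrix of differential operators with an $N$-dimensional null space, and $R$ is a norm on vector measures. The function $f$ is an *$\mathbf L$-spline with $K$ knots* if $\mathbf Lf=\sum_{k=1}^Ka_k\delta_{x_k}$, with distinct $x_k\in\mathbb R$ and nonzero $a_k\in\mathbb R^D$. Throughout, $m=M-N\ge1$. We ask how the number of knots needed to solve (1) depends on $R$.

### 1.1 Inner and Outer Norms

For $D=1$ and the usual total variation, the extreme points of $\mathcal V$ are splines with at most $m$ knots [13, 20]. For general $D$, Guillemet and Unser [14] fix a norm $\|\cdot\|_{\mathcal Z'}$ on $\mathbb R^D$ and consider the inner and outer norms

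$$\|\mu\|_{\mathcal Z',\mathcal M}=\sup_\pi\sum_{A\in\pi}\|\mu(A)\|_{\mathcal Z'},\qquad \|\mu\|_{\mathcal M,\mathcal Z'}=\big\|(\|\mu_d\|_{\mathcal M})_{d=1}^D\big\|_{\mathcal Z'}.$$

The supremum runs over finite Borel partitions, and $\|\cdot\|_{\mathcal Z'}$ is monotone in the outer case. Their Theorem 4 gives $m$ knots for inner norms. For outer norms, it gives $m$ knots per component, hence $Dm$ in all. They conclude that inner norms give sparser solutions.

### 1.2 Norms Outside of the Two Families

Other norms already appear in [14]: the mixed norms of Section 4.2.2, and a norm in the proof of Corollary 2 that is neither inner nor outer. A further classical choice is the Euclidean semivariation [10]

$$R_{\rm sv}(\mu)=\sup_{|u|\le1}\|\langle u,\mu\rangle\|_{\mathcal M}.$$

All of these norms ignore the positions and the signs of the masses. We take this property, with weak\* lower semicontinuity, as the definition of a total-variation norm. We denote by $K_R(m)$ the number of knots needed to solve (1), in the worst case over admissible measurement operators and data.

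### 1.3 Contributions

The first group of results concerns exact solutions.

- **Classification of Knot Counts.** By Theorem 1, $K_R(m)$ is either always infinite or eventually equal to $sm+c$, with integers $s\ge1$ and $c\ge0$. It equals $m$ only for inner norms. Proposition 2 realizes every pair $(s,c)$ with $D=2$.
- **Sharp Bound for Outer Norms.** Theorem 2 lowers $Dm$ to $m+D-1$. This is attained by the outer $\ell_p$ norms with $1<p\le\infty$.
- **A Classical Norm without Spline Solutions.** Proposition 3 gives such an example for $R_{\rm sv}$, with $D\ge2$, third derivatives, and five point samples.

The second group concerns approximate solutions.

- **A Representer Theorem for All Norms.** By Theorem 3, a spline with $m+O_D(\varepsilon^{-(D-1)/2})$ knots reproduces the measurements of a given function and increases no total-variation norm by more than a factor $1+\varepsilon$.
- **Matching Lower Bound.** For $D\ge2$, one rotation-invariant norm requires this order. The exponent is already forced by point samples.

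### 1.4 Related Work

- **Abstract Representer Theorems.** Extreme solutions are combinations of $m$ extreme points of the unit ball [4, 5]. We use the underlying bound on the dimension of faces [4, 11]. For product norms, Unser and Aziznejad [19, Theorem 2] bound the number of atoms per component, and obtain the same bound on the total only for the outer $\ell_1$ norm. Our additive count is in the spirit of the Shapley–Folkman lemma [18].
- **Vector-Valued Regularization.** Bounds for the Euclidean inner norm with point samples are given in [16, 17]. Bredies, Iglesias, and Walter [6] study the extreme points of vectorial total variations defined by a pointwise norm, and find new ones on multidimensional domains. Our examples live on the line and come from norms that are not pointwise.
- **Multi-Norms.** Our class of norms is the measure-theoretic counterpart of the duals of the multi-norms of Dales and Polyakov [8]. We are not aware of earlier work on its knot counts.
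- **Convex Approximation.** The exponent $(D-1)/2$ is that of the entropy of convex bodies [7, 12]. The proof of Theorem 3 borrows Beck's partial coloring [2], used for zonoids by Matoušek [15], the duality of metric entropy [1], and the separation argument behind Blackwell's comparison of experiments [3].

### 1.5 Notations

We write $\mathcal M=\mathcal M(\mathbb R,\mathbb R^D)$ for the dual of $\mathcal C_0=\mathcal C_0(\mathbb R,\mathbb R^D)$, and $\#\mu$ for the cardinality of the support of $\mu$. The Euclidean norm is $|\cdot|$, the unit sphere of $\mathbb R^D$ is $\mathbb S$, and the derivative operator is $\mathrm D$. *Bumps* at $x_1,\dots,x_K$ are continuous functions $\beta_k:\mathbb R\to[0,1]$ with disjoint compact supports and $\beta_k(x_k)=1$.

## 2 Total-Variation Norms on Vector-Valued Measures

A *body* is a nonempty, compact, convex, origin-symmetric set $P\subset\mathbb R^D$, possibly without interior. Its support function is $h_P$. For the polar decomposition $\mu=\theta|\mu|$, the *inner seminorm* of $P$ has the standard expressions

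$$\|\mu\|_P=\int h_P(\theta)\,\mathrm d|\mu|=\sup\sum_jh_P(\mu(I_j))=\sup_{g\in\mathcal C_0,\ g(\mathbb R)\subset P}\langle\mu,g\rangle,\tag{2}$$

where $(I_j)$ runs over finite families of disjoint, bounded, half-open intervals. For $g\in\mathcal C_0$, let $P_g$ be the closed convex hull of $\pm g(\mathbb R)$, so that $h_{P_g}(a)=\|\langle a,g\rangle\|_\infty$.

**Definition 1.** A *total-variation norm* is a weak\*-lower-semicontinuous norm $R$ on $\mathcal M$ that is invariant under pushforward by Borel bijections of $\mathbb R$ and under multiplication by Borel functions $\mathbb R\to\{-1,1\}$. Its unit ball is $B$, and its predual norm is $R_*(g)=\sup_{\mu\in B}\langle\mu,g\rangle$.

Proposition 1, proved in Appendix A.1, describes these norms.

**Proposition 1.**

1. A norm on $\mathcal M$ is a total-variation norm if and only if it is a supremum of inner seminorms. It is then equivalent to $\mu\mapsto|\mu|(\mathbb R)$.
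2. A norm on $\mathcal C_0$ that is equivalent to the uniform norm and is a nondecreasing function of $P_g$ is the predual of a total-variation norm.

In particular, $B$ is weak\*-compact. Moreover, for bumps $\beta_k$ at $x_k$,

$$R\Big(\sum_k\Big(\int\beta_k\,\mathrm d\mu\Big)\delta_{x_k}\Big)\le R(\mu),\tag{3}$$

because each inner seminorm satisfies this inequality. If $\mu$ is supported on the $x_k$, we also have

$$\langle\mu,g\rangle\le R(\mu)\,R_*\Big(\sum_kg(x_k)\beta_k\Big).\tag{4}$$

Item 2 defines the *isotropic norm* $R_{\rm iso}$ through

$$R_{{\rm iso},*}(g)=\int_{\mathbb S}\|\langle\theta,g\rangle\|_\infty\,\mathrm d\theta,$$

where $\mathrm d\theta$ is the uniform probability measure. Up to a constant, this is the predual of the outer $\ell_\infty$ norm, averaged over all orthonormal bases.

## 3 The Knot Count of a Norm

### 3.1 Assumptions and Reduction to Measures

The search space is $\mathcal M_{\mathbf L}=\{f:\mathbf Lf\in\mathcal M\}$. We keep the assumptions of [14] on everything except the norm.

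- **Assumption 1.** $\mathbf L$ is a $D\times D$ matrix of ordinary differential operators with constant coefficients, and $\det\mathbf L\ne0$.
- **Assumption 2.** $\mathbf V:\mathcal M_{\mathbf L}\to\mathbb R^M$ is linear, weak\*-continuous, surjective, and injective on the null space of $\mathbf L$.
- **Assumption 3.** $\lambda>0$, and $E(y,\cdot)$ is nonnegative, proper, convex, coercive, and lower semicontinuous. Exact interpolation is thus allowed.

By [14, Theorems 2, 3, and 5], there are test functions $\phi_1,\dots,\phi_N$ such that $f\mapsto(\mathbf Lf,(\langle f,\phi_n\rangle)_n)$ is a weak\* isomorphism from $\mathcal M_{\mathbf L}$ onto $\mathcal M\times\mathbb R^N$. The loss in (1) is weak\*-lower-semicontinuous and coercive, so $\mathcal V$ is nonempty, convex, and weak\*-compact.

Compose $\mathbf V$ with a surjection $\mathbb R^M\to\mathbb R^m$ whose kernel is the image under $\mathbf V$ of the null space. The result has the form $\mathcal A\mathbf L$, where $\mathcal A\mu=(\langle\mu,\eta_i\rangle)_{i=1}^m$ and $\eta_i\in\mathcal C_0$. For each $f$, the operator $\mathbf L$ maps $\{\tilde f:\mathbf V\tilde f=\mathbf Vf\}$ bijectively onto $\{\mu:\mathcal A\mu=\mathcal A\mathbf Lf\}$. Hence, if $f$ is an extreme point of $\mathcal V$, then $\mathbf Lf$ is an extreme solution of

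$$\min_{\mu\in\mathcal M}R(\mu)\quad\text{subject to}\quad\mathcal A\mu=z,\tag{5}$$

with $z=\mathcal A\mathbf Lf$. By finite-dimensional duality, a feasible problem (5) has a *certificate* $g=\sum_iq_i\eta_i$ such that $R_*(g)\le1$ and $\langle q,z\rangle$ equals the minimum.

**Definition 2.** For $\varepsilon\ge0$, let $K_R(m,\varepsilon)$ be the least integer $K$ with the following property: every feasible problem (5) with $m$ constraints has a feasible $\mu$ with $\#\mu\le K$ and $R(\mu)$ at most $1+\varepsilon$ times the minimum. It is $\infty$ if there is no such integer. We set $K_R(m)=K_R(m,0)$.

For every fixed $\mathbf L$, the number $K_R(m)$ is also the worst case for (1). Indeed, we may assume that the $\eta_i$ are independent, since adding constraints satisfied by a solution keeps the minimum and shrinks the feasible set. Then (5) is the interpolation problem for $\mathbf V=(\phi_1,\dots,\phi_N,\mathbf L^\star\eta_1,\dots,\mathbf L^\star\eta_m)$ and $y=(0,z)$. The squared loss with $y=(0,z+\lambda q/2)$ has the same solutions, as one sees by expanding the square.

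### 3.2 Faces of the Unit Ball

For $\mu\in B$, define the vector space

$$T(\mu)=\{\omega:\ \mu\pm\tau\omega\in B\text{ for some }\tau>0\}.$$

The smallest face of $B$ that contains $\mu$ is $F(\mu)=B\cap(\mu+T(\mu))$. We write $\dim\mu=\dim T(\mu)$. Lemma 1 is proved in Appendix A.2.

**Lemma 1.**

1. If $\mu$ is an extreme solution of (5) and $R(\mu)=1$, then $\dim\mu\le m-1$.
2. If $K_R(1)<\infty$, then
$$K_R(m)=\max\{\#\mu:\ \mu\in B,\ \dim\mu\le m-1\}\le mK_R(1).$$

## 4 Representer Theorems and Their Limits

### 4.1 Main Result

The proof of Theorem 1 is in Appendix A.3.

**Theorem 1.** Let $R$ be a total-variation norm. Then $K_R(m)$ is either infinite for all $m\ge1$ or finite for all $m\ge1$. In the finite case, the following holds.

1. Under Assumptions 1 to 3, $\mathcal V$ is the weak\*-closed convex hull of its extreme points, and each of them is an $\mathbf L$-spline with at most $K_R(m)$ knots.
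2. For all $m\ge1$,
$$1\le K_R(m+1)-K_R(m)\le\lfloor K_R(m)/m\rfloor.\tag{6}$$
3. There are integers $s\ge1$ and $c\ge0$ such that $K_R(m)=sm+c$ for all large $m$. Moreover, $K_R(m)\ge sm$ for all $m$.
4. If $R$ is an inner norm, then $K_R(m)=m$ for all $m$. Otherwise, $K_R(m)\ge m+1$ for all $m$.

Thus, the bound of [14] for inner norms can be neither lowered nor extended to any other norm of the class. Every norm needs either $m+O(1)$ knots or at least $2m$. A growth such as $3m/2$ is impossible.

### 4.2 Outer Norms

Theorem 2, proved in Appendix A.4, shows that outer norms have slope $s=1$.

**Theorem 2.** Let $R$ be an outer norm. Under Assumptions 1 to 3, every extreme point $f$ of $\mathcal V$ satisfies

$$\sum_{d=1}^D\#(\mathbf Lf)_d\le m+D-1.$$

If the unit ball of $\mathcal Z'$ has an extreme point with no zero coordinate, then $K_R(m)=m+D-1$ for all $m$.

This changes the comparison made in [14, Section 4.2.2]. There, solutions are assigned $(D+1)m+N$ parameters for inner norms and $2Dm+N$ for outer norms. Theorem 2 lowers the second figure to $2(m+D-1)+N$, which is below the first by $(D-1)(m-2)$. For $D\ge2$ and $m\ge3$, this parameter count therefore favors outer norms. Inner norms keep an advantage of at most $D-1$ in the worst-case number of knots.

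### 4.3 Near-Optimal Splines

Theorem 3 applies even when $K_R(m)=\infty$. Its proof is in Appendix A.5.

**Theorem 3.** For $D\ge2$, there are constants $c_D,C_D>0$ such that the following holds for $0<\varepsilon\le1/2$.

1. Under Assumptions 1 and 2, for every $f\in\mathcal M_{\mathbf L}$, there is an $\mathbf L$-spline $f_\varepsilon$ with at most $m-1+C_D\varepsilon^{-(D-1)/2}$ knots such that $\mathbf Vf_\varepsilon=\mathbf Vf$ and
$$R(\mathbf Lf_\varepsilon)\le(1+\varepsilon)R(\mathbf Lf)$$
simultaneously for all total-variation norms $R$.
2. For all $m\ge1$, $K_{R_{\rm iso}}(m,\varepsilon)\ge m-1+c_D\varepsilon^{-(D-1)/2}$.
3. For $\mathbf L=\mathrm D^3\mathbf I$ and $R=R_{\rm iso}$, there is an interpolation problem with at most $C_D\varepsilon^{1/6-(D-1)/2}$ equispaced samples in which every interpolating spline within a factor $1+\varepsilon$ of the minimum has at least $c_D\varepsilon^{-(D-1)/2}$ knots.

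Applied to $f\in\mathcal V$, Item 1 gives a spline whose loss is at most $1+\varepsilon$ times the minimum. Each measurement costs one knot, and the cost of the accuracy does not depend on the number of measurements.

## 5 Examples

The proofs for this section are in Appendix A.6.

### 5.1 Every Affine Count Occurs

Fix integers $s\ge1$ and $c\ge0$. Let $\alpha=\pi/(2s+c)$ and $u(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Define blocks of directions by

$$U_\star=\{u(j\alpha):s\le j<2s+c\},\qquad U_t=\{u(j\alpha+t):0\le j<s\},$$

where $t\in\{0\}\cup\{\alpha/n:n\ge2\}$. All these directions are pairwise nonparallel. Those outside $U_0$ are isolated, also up to sign. With $t$ running over all indices, including $\star$, set

$$R_*(g)=\max_t\frac1{|U_t|}\sum_{u\in U_t}\|\langle u,g\rangle\|_\infty.\tag{7}$$

**Proposition 2.** The total-variation norm on $\mathcal M(\mathbb R,\mathbb R^2)$ defined by (7) satisfies $K_R(m)=sm+c$ for all $m\ge1$.

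The choices $s=1$ and $c=0$ give equality in the left and right inequalities of (6), respectively.

### 5.2 Five Samples and No Spline

Let $D\ge2$ and consider

$$\min_f R_{\rm sv}(\mathrm D^3f)\quad\text{subject to}\quad f(j)=y_j\in\mathbb R^D,\quad j=0,\dots,4.\tag{8}$$

These samples are admissible by [14, Corollary 1]. Let $z_j=y_{j+2}-3y_{j+1}+3y_j-y_{j-1}$ for $j=1,2$.

**Proposition 3.** If $z_1,z_2$ are linearly independent and $6|z_1+z_2|>7|z_1-z_2|$, then no solution of (8) is a spline. Consequently, $K_{R_{\rm sv}}(m)=\infty$ for all $m$.

These conditions are open. They hold for the samples of the planar curve $(3(t-2)^3,(t-2)^4)$, for which $z_1=(18,-12)$ and $z_2=(18,12)$.

## 6 Conclusion

Inner norms are the only total-variation norms for which $M-N$ knots always suffice, and outer norms need at most $D-1$ more. Beyond these families, the count is eventually affine with an integer slope, or there is no bound at all. What remains true for every norm is the approximate statement of Theorem 3.

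We have not determined which nonaffine sequences satisfying (6) are knot counts, nor how $c_D$ and $C_D$ depend on $D$. The proof of Theorem 3 does not provide an efficient algorithm.

## Appendix A

### A.1 Proofs of Section 2

**Proof of Proposition 1.**

**Item 1.** By (2), inner seminorms are invariant and weak\*-lower-semicontinuous, and so are their suprema.

Conversely, let $R$ be a total-variation norm. Lower semicontinuity gives $R(\mu)=\sup\{\langle\mu,g\rangle:R_*(g)\le1\}$. Since $\langle\mu,g\rangle\le\|\mu\|_{P_g}$, it suffices to show that $\|\mu\|_{P_g}\le R(\mu)$ whenever $R_*(g)\le1$.

Take disjoint bounded intervals $I_j$, distinct points $x_j$, and signs $\sigma_j$. The measure $\mu_0=\sum_j\sigma_j\mathbb 1_{I_j}\mu$ is the mean of two sign changes of $\mu$, so $R(\mu_0)\le R(\mu)$. For small $\delta>0$, the Borel isomorphism theorem provides a Borel bijection of $\mathbb R$ that maps each $I_j$ onto $[x_j,x_j+\delta)$. Pair the pushforward of $\mu_0$ with $g$ and let $\delta\to0$. This gives

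$$\sum_j\sigma_j\langle\mu(I_j),g(x_j)\rangle\le R(\mu).$$

By continuity of $g$, the supremum of the left side over distinct $x_j$ and signs is $\sum_jh_{P_g}(\mu(I_j))$. We conclude with (2).

Finally, if $R=\sup_P\|\cdot\|_P$, then $\sup_Ph_P(a)=R(a\delta_0)$ is finite and positive for $a\ne0$. The union of the bodies is therefore bounded and spans $\mathbb R^D$. Boundedness gives $R(\mu)\le C|\mu|(\mathbb R)$. The reverse bound follows from $\|\langle u,\mu\rangle\|_{\mathcal M}\le\|\mu\|_P$ for $u\in P$, applied to a basis taken from the union.

**Item 2.** Let $\Phi$ be such a norm. If $\Phi(g)\le1$, then $\Phi(\tilde g)\le1$ for every $\tilde g$ with values in $P_g$. By (2), the dual norm of $\Phi$ is $\sup\{\|\cdot\|_{P_g}:\Phi(g)\le1\}$. Its predual is $\Phi$ by the Hahn–Banach theorem. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 1.**

**Item 1.** If $\omega\in T(\mu)$ and $\mathcal A\omega=0$, then $\mu\pm\tau\omega$ are solutions for small $\tau$, so $\omega=0$. If $\omega\in T(\mu)$ and $\mathcal A\omega=z$, then $(\mu+\tau\omega)/(1+\tau)$ is feasible with norm below $1$, which is impossible. Thus, $\mathcal A$ maps $T(\mu)$ injectively into a proper subspace of $\mathbb R^m$.

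**Item 2, upper bounds.** Let $\kappa=K_R(1)$ and $S=\{\mu\in B:\#\mu\le\kappa\}$. This set is weak\*-compact: along a subsequence, the amplitudes converge and the locations converge or escape to infinity.

For $g\ne0$, the single constraint $\langle\mu,g\rangle=R_*(g)$ has minimum $1$, and hence a solution in $S$. So $S$ and $B$ have the same support function, and $B$ is the closed convex hull of $S$. By Milman's converse to the Krein–Milman theorem, the extreme points of $B$ lie in $S$.

If $\dim\mu\le m-1$, Carathéodory's theorem in $F(\mu)$ writes $\mu$ as a convex combination of at most $m$ of these points. Hence, $\#\mu\le m\kappa$. Since (5) has an extreme solution, Item 1 shows that $K_R(m)$ is at most the stated maximum.

**Item 2, lower bound.** Let $\mu\in B$ have $\dim\mu\le m-1$ and support $\{x_1,\dots,x_K\}$. Let $X$ be the finite-dimensional space of measures supported on these points. Choose $m-1$ linear functionals on $X$ whose common kernel meets $T(\mu)$ only at $0$. Then $\mu$ is an extreme point of

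$$C=\{\nu\in B\cap X:\ \text{these functionals agree on }\nu\text{ and }\mu\}.$$

The set $C'=\{\nu\in C:\#\nu<K\}$ is compact and does not contain $\mu$. By extremality, its convex hull does not contain $\mu$ either. Choose an $m$th functional that strictly separates $\mu$ from $C'$.

Write the functionals as $\nu\mapsto\sum_k\langle w_{ik},\nu(\{x_k\})\rangle$. With bumps $\beta_k$ at $x_k$, set $\eta_i=\sum_kw_{ik}\beta_k$ and $z=\mathcal A\mu$. Every solution $\nu$ of (5) lies in $B$. By (3), the measure $\sum_k(\int\beta_k\,\mathrm d\nu)\delta_{x_k}$ belongs to $C\setminus C'$. Thus, $\nu$ charges the supports of all $K$ bumps, and $K_R(m)\ge K$. ∎

### A.3 Proofs of Section 4.1

**Lemma 2.** For all $\varepsilon\ge0$ and $m\ge1$, $K_R(m+1,\varepsilon)\ge K_R(m,\varepsilon)+1$.

**Proof.** Suppose that $K_R(m+1,\varepsilon)\le K+1<\infty$, and let $\mu$ solve a problem (5) with $m$ constraints. Let $\beta$ be a bump at $0$ and $\eta^{(n)}=e_1\beta(\cdot-n)$. Choose $0<\tau_n\le1/n$ such that $\mu_n=\mu+\tau_ne_1\delta_n$ satisfies $\langle\mu_n,\eta^{(n)}\rangle\ne0$.

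Consider the problem with functionals $\eta_1,\dots,\eta_m,\eta^{(n)}$ and with the data of $\mu_n$. It has a feasible $\nu_n$ with $\#\nu_n\le K+1$ and $R(\nu_n)\le(1+\varepsilon)R(\mu_n)$. One atom of $\nu_n$ lies in the support of $\eta^{(n)}$ and thus escapes to infinity. A weak\* limit point $\nu$ therefore satisfies $\#\nu\le K$, $\mathcal A\nu=z$, and $R(\nu)\le(1+\varepsilon)R(\mu)$. ∎

**Proof of Theorem 1.** Lemmas 1 and 2 give $K_R(1)+m-1\le K_R(m)\le mK_R(1)$, which proves the dichotomy. We now assume that we are in the finite case.

**Item 1.** Combine Section 3.1, Lemma 1, and the Krein–Milman theorem.

**Item 2.** The left inequality is Lemma 2. For the right one, Lemma 1 provides $\mu\in B$ with $\dim\mu\le m$ and $\#\mu=K:=K_R(m+1)$. Since $K>K_R(m)$, we have $\dim\mu=m$. Let $F=F(\mu)$. All elements of $F$ are finitely supported, again by Lemma 1.

We claim that every $\nu$ in the relative interior of $F$ charges every knot $x$ of $\mu$. Suppose that $\nu(\{x\})=0$, and let $a=\mu(\{x\})$. For small $\tau>0$, both $\nu\pm\tau(\mu-\nu)$ lie in $B$. Change the sign at $x$ in $\nu-\tau(\mu-\nu)$ and average the result with $\nu+\tau(\mu-\nu)$. This gives $\nu+\tau a\delta_x\in B$. By invariance, $\nu\pm\tau a\delta_{x'}\in B$ for every $x'$ outside the support of $\nu$. Then $\dim\nu=\infty$, which is a contradiction.

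Let $x_1,\dots,x_K$ be the knots of $\mu$. Linear maps send relative interiors onto relative interiors. By the claim, $0$ is thus not in the relative interior of $\{\nu(\{x_k\}):\nu\in F\}$. Proper separation gives $w_k\in\mathbb R^D$ such that

$$\ell_k(\nu)=\langle w_k,\nu(\{x_k\})\rangle$$

is nonnegative on $F$ and not identically zero there. In particular, $\ell_k(\mu)>0$.

A relative boundary point $\nu$ of $F$ has $\dim\nu\le m-1$, and hence fewer than $K$ knots. Some $\ell_k$ therefore vanishes at $\nu$. It follows that $F$ is the subset of its affine hull where all $\ell_k\ge0$. Otherwise, the segment from $\mu$ to an outside point of this subset would cross the relative boundary at a point where all $\ell_k>0$.

Thus, $F$ is a polytope of dimension $m$, and it has at least $m+1$ facets. Each $\ell_k$ vanishes identically on at most one facet. On some facet, at most $K/(m+1)$ of them do so. A relative interior point $\nu$ of this facet has $\dim\nu=m-1$ and at least $Km/(m+1)$ knots. Lemma 1 gives

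$$\frac{K_R(m+1)}{m+1}\le\frac{K_R(m)}m.\tag{9}$$

Since $K_R(m+1)$ is an integer, (6) follows.

**Item 3.** By (9), the positive integers $\lfloor K_R(m)/m\rfloor$ are nonincreasing, so they are eventually equal to some $s\ge1$. In particular, $K_R(m)\ge sm$ for all $m$. By (6), the nonnegative integers $K_R(m)-sm$ are eventually nonincreasing, and hence eventually constant.

**Item 4.** Set $\|a\|_{\mathcal Z'}=R(a\delta_0)$, with dual norm $\|\cdot\|_{\mathcal Z}$. The maximum of $\langle\mu,g\rangle$ over one-atom measures in $B$ is $\max_x\|g(x)\|_{\mathcal Z}$. Hence, $K_R(1)=1$ if and only if $R_*(g)=\max_x\|g(x)\|_{\mathcal Z}$ for all $g$. This means that $R=\|\cdot\|_{\mathcal Z',\mathcal M}$. We conclude with the two bounds at the start of the proof. ∎

### A.4 Proofs of Section 4.2

**Lemma 3.** Let $R$ be an outer norm and $\mu\neq0$ an extreme solution of (5). Suppose that $r=(\|\mu_d\|_{\mathcal M})_d$ has $n$ nonzero entries. Let $W$ be a subspace of vectors that vanish where $r$ does, such that $\|\cdot\|_{\mathcal Z'}$ is constant near $r$ on $r+W$. Then

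$$\sum_d\#\mu_d\le m-1+n-\dim W.$$

**Proof.** Normalize so that $R(\mu)=1$. Take any integer $p$ with $n\le p\le\sum_d\#\mu_d$. By restricting each component to disjoint Borel sets, split $\mu$ into $p$ nonzero pieces $\mu^{(i)}$, each living in one component. The pieces are linearly independent.

For small $\gamma\in\mathbb R^p$, the component norms of $\mu+\sum_i\gamma_i\mu^{(i)}$ are $r+\Lambda\gamma$, where $\Lambda$ is linear with values in the $n$ active coordinates. The space $\Lambda^{-1}W$ has dimension at least $p-n+\dim W$, and the corresponding perturbations belong to $T(\mu)$. Lemma 1 bounds this dimension by $m-1$. ∎

**Proof of Theorem 2.** The upper bound is Lemma 3 with $W=\{0\}$.

Let $a$ be an extreme point of the unit ball of $\mathcal Z'$ with no zero coordinate. By [14, Proposition 1], the measure with components $a_d\delta_d$ is an extreme point of $B$, and it has $D$ knots. Lemma 1 gives $K_R(1)\ge D$, and Lemma 2 gives $K_R(m)\ge m+D-1$. ∎

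### A.5 Proofs of Section 4.3

Let $\mathcal H$ be the set of functions $h_P|_{\mathbb S}$, for the bodies $P$ contained in the Euclidean unit ball. It is convex and compact, and it contains the constants $0$ and $1$. Its elements are $1$-Lipschitz with values in $[0,1]$. We use two published results.

- **Entropy of convex bodies [7].** For $D\ge2$, there is $A=A(D)$ such that, for every $\delta>0$, the set $\mathcal H$ is covered by at most $\exp(A\delta^{-(D-1)/2})$ uniform balls of radius $\delta$.
- **Duality of entropy [1, Theorem 1].** There are universal constants $a,b>0$ such that $\operatorname{cov}(\mathbb B,aQ^\circ)\le\operatorname{cov}(Q,\mathbb B)^b$ for every symmetric convex body $Q\subset\mathbb R^k$ with interior. Here, $\mathbb B$ is the Euclidean unit ball, $Q^\circ$ is the polar of $Q$, and $\operatorname{cov}(X,Y)$ is the least number of translates of $Y$ that cover $X$.

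Below, the constants $C$ depend only on $D$.

**Lemma 4.** For $\mu\in\mathcal M$ and $0<\varepsilon\le1$, there are $n\le C\varepsilon^{-(D-1)/2}$ vectors $v_j\in\mathbb R^D$ such that, for all bodies $P$,

$$\|\mu\|_P\le\sum_{j=1}^nh_P(v_j)\le(1+\varepsilon)\|\mu\|_P.\tag{10}$$

**Proof.**

**Step 1: removal of a fraction of the atoms.** Let $\sigma$ be a probability measure on $\mathbb S$ with $n\ge2$ atoms. Its $k=\lceil n/2\rceil$ lightest atoms $\theta_i$ have weights $w_i\le1/k$. For $\delta>0$, set $t=2\delta/\sqrt k$ and

$$Q=\big\{\big(w_i(h-\tilde h)(\theta_i)\big)_{i=1}^k:\ h,\tilde h\in\mathcal H\big\}+t\mathbb B.$$

The entropy bound gives $\operatorname{cov}(Q,2t\mathbb B)\le\exp(2A\delta^{-(D-1)/2})$. Choose $\delta$ such that $2bA\delta^{-(D-1)/2}=k/10$. By duality, applied to $Q/(2t)$, the ball $\sqrt k\,\mathbb B$ is covered by at most $\mathrm e^{k/10}$ translates of $4a\delta Q^\circ$.

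One translate thus contains at least $2^k\mathrm e^{-k/10}$ points of $\{-1,1\}^k$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^k\mathrm e^{-k/8}$ points. Hence, two of these sign vectors differ in more than $k/4$ places. Half of their difference is a vector $\chi\in\{-1,0,1\}^k\cap4a\delta Q^\circ$, so that

$$\Big|\sum_i\chi_iw_ih(\theta_i)\Big|\le4a\delta\qquad\text{for all }h\in\mathcal H.$$

After a possible change of sign, more than $k/8$ entries of $\chi$ equal $-1$.

Replace $w_i$ by $(1+\chi_i)w_i$. The total mass stays positive, and it changes by at most $4a\delta$ because $1\in\mathcal H$. After renormalization, we have a probability measure with at most $15n/16$ atoms. Its integrals over $\mathcal H$ differ from those of $\sigma$ by at most $8a\delta\le Cn^{-2/(D-1)}$.

**Step 2: iteration.** Let $\sigma$ be any probability measure on $\mathbb S$, and let $n\ge1$. Move its mass to a sufficiently fine finite net, and repeat Step 1 until at most $n$ atoms remain. The errors are dominated by a geometric series. The resulting measure $\sigma'$ satisfies

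$$\sup_{h\in\mathcal H}\Big|\int h\,\mathrm d(\sigma-\sigma')\Big|\le Cn^{-2/(D-1)}.$$

**Step 3: relative error.** The statement is invariant under linear changes of coordinates. We may assume that the components of $\mu$ are linearly independent. Otherwise, we work in the subspace spanned by its values, the case of dimension at most one being immediate.

Auerbach's lemma for the norm $u\mapsto\|\langle u,\mu\rangle\|_{\mathcal M}$ gives coordinates in which $\|\mu_d\|_{\mathcal M}=1$ and $\|\langle u,\mu\rangle\|_{\mathcal M}\ge\max_d|u_d|$. Then

$$|\mu|(\mathbb R)\le D,\qquad\max_{u\in P}|u|\le\sqrt D\,\|\mu\|_P.$$

Apply Step 2 to the normalized image of $|\mu|$ under the polar direction $\theta$. By homogeneity, we obtain at most $n$ vectors such that

$$\Big|\sum_jh_P(v_j)-\|\mu\|_P\Big|\le CD^{3/2}n^{-2/(D-1)}\|\mu\|_P\quad\text{for all }P.$$

Choose $n$ so that the factor on the right is at most $\varepsilon/3$, and divide the vectors by $1-\varepsilon/3$. ∎

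**Proof of Theorem 3.**

**Item 1.** Let $\mu=\mathbf Lf\neq0$, the other case being trivial, and take $v_1,\dots,v_n$ from Lemma 4. The set

$$Z=\Big\{\sum_jv_j\xi_j:\ \xi_j\in\mathcal M(\mathbb R),\ \|\xi_j\|_{\mathcal M}\le1\Big\}$$

is convex and weak\*-compact. Its support function at $g\in\mathcal C_0$ is

$$\sum_jh_{P_g}(v_j)\ge\|\mu\|_{P_g}\ge\langle\mu,g\rangle.$$

By the Hahn–Banach theorem, $\mu\in Z$.

Now minimize $\max_j\|\xi_j\|_{\mathcal M}$ subject to $\mathcal A(\sum_jv_j\xi_j)=\mathcal A\mu$. This is an outer-norm problem in dimension $n$, with $m$ constraints and minimum at most $1$. By Lemma 3, an extreme solution has at most $m+n-1$ atoms in all. The corresponding measure $\nu=\sum_jv_j\xi_j$ satisfies $\mathcal A\nu=\mathcal A\mu$ and, by (10),

$$\|\nu\|_P\le\sum_jh_P(v_j)\le(1+\varepsilon)\|\mu\|_P\quad\text{for all }P.$$

Proposition 1 extends this inequality to all total-variation norms. Section 3.1 provides $f_\varepsilon$ with $\mathbf Lf_\varepsilon=\nu$ and $\mathbf Vf_\varepsilon=\mathbf Vf$.

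**Item 2.** Let $R=R_{\rm iso}$. A cap of angular radius $\rho$ has measure at most $A'\rho^{D-1}$, for some $A'=A'(D)\ge1$. With $\rho=(4A'K)^{-1/(D-1)}$, any $2K$ caps cover at most half of $\mathbb S$. For $K\ge1$ vectors $p_k$ of length at most $1$, take the caps around the directions $\pm p_k$. Then

$$\int_{\mathbb S}\max_k|\langle\theta,p_k\rangle|\,\mathrm d\theta\le\frac{1+\cos\rho}2\le1-c'K^{-2/(D-1)},$$

where $c'=c'(D)>0$. If $|g|\le1$ everywhere and $\#\nu=K\ge1$, then (4) yields

$$\langle\nu,g\rangle\le R(\nu)\big(1-c'K^{-2/(D-1)}\big).\tag{11}$$

Let $g\in\mathcal C_0$ be a space-filling curve whose range is the Euclidean unit ball, so that $R_*(g)=1$. The problem with the single constraint $\langle\nu,g\rangle=1$ has minimum $1$. By (11), a feasible $\nu$ with $R(\nu)\le1+\varepsilon$ satisfies $c'K^{-2/(D-1)}\le\varepsilon$. This proves the case $m=1$, and Lemma 2 gives the others.

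**Item 3.** Let $u_1,\dots,u_p$ be a $\sqrt\varepsilon$-net of the unit sphere of $e_1^\perp$, with $p\le C\varepsilon^{-(D-2)/2}$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,\pi]$ and is supported in $[-1,\pi+1]$. Set

$$g_0(x)=\sum_{l=1}^p\psi(x-6l)\big(e_1\cos(x-6l)+u_l\sin(x-6l)\big).$$

Then $|g_0|\le1$ and $|g_0'''|\le C$. Every point of $\mathbb S$ is within $\sqrt\varepsilon$ of a unit vector in the range of $g_0$, so $R_*(g_0)\ge1-\varepsilon/2$.

Local quasi-interpolation [9, Chapter XII] on a uniform grid with step of order $\varepsilon^{1/3}$ gives a quadratic spline $g$ with $|g-g_0|\le\varepsilon$. It is a combination, with vector coefficients, of at most $Cp\varepsilon^{-1/3}$ consecutive B-splines. The integrals of $\mathrm D^3f$ against these B-splines are multiples of third differences of $f$. Hence, $\langle\mathrm D^3f,g\rangle$ is determined by at most $C\varepsilon^{1/6-(D-1)/2}$ equispaced samples.

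Take as data the samples of a function $f$ with $R(\mathrm D^3f)=1$ and $\langle\mathrm D^3f,g\rangle=R_*(g)\ge1-3\varepsilon/2$. Consider an interpolating spline with $K$ knots and regularizer at most $1+\varepsilon$. Applying (11) to $g/(1+\varepsilon)$, we get

$$1-3\varepsilon/2\le(1+\varepsilon)^2\big(1-c'K^{-2/(D-1)}\big).$$

Thus, $c'K^{-2/(D-1)}\le5\varepsilon$. ∎

### A.6 Proofs of Section 5

**Proof of Proposition 2.**

**Upper bound.** Let $Z_t=\{|U_t|^{-1}\sum_{u\in U_t}u\,\xi_u:\|\xi_u\|_{\mathcal M}\le1\}$. The union of these sets is weak\*-compact, and its support function is (7). By Milman's theorem, it contains the extreme points of $B$.

Consider a problem (5) with minimum $1$. By Lemma 1 and Carathéodory's theorem, an extreme solution is a convex combination of at most $m$ points of this union. Hence, for some set $J$ of at most $m$ indices, the problem

$$\min\ \sum_{t\in J}|U_t|\max_{u\in U_t}\|\xi_u\|_{\mathcal M}\quad\text{subject to}\quad\mathcal A\Big(\sum_{t\in J}\sum_{u\in U_t}u\,\xi_u\Big)=z$$

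has minimum at most $1$. Its objective is an outer norm that dominates $R(\sum u\,\xi_u)$. Its solutions therefore give solutions of (5).

Take an extreme solution, with $p\le m$ nonzero blocks. It has $n\le ps+c$ nonzero components. Rescaling the blocks while keeping the objective fixed gives a subspace $W$ of dimension $p-1$. By Lemma 3, the number of atoms is at most

$$m+n-p\le m+p(s-1)+c\le sm+c.$$

**Lower bound.** Choose $m$ blocks, namely $U_\star$ and $m-1$ of the $U_t$ with $t\ne0$. They contain $sm+c$ directions. Attach to these directions distinct points $x_u$ and bumps $\beta_u$. For each chosen block, set $\eta_t=\sum_{u\in U_t}u\beta_u$ and impose $\langle\nu,\eta_t\rangle=1/m$. The measure

$$\frac1m\sum_t\frac1{|U_t|}\sum_{u\in U_t}u\,\delta_{x_u}$$

is feasible and lies in $B$. Every solution $\nu$ thus lies in $B$.

Suppose that $\nu$ does not charge the support of $\beta_{u_0}$, where $u_0\in U_{t_0}$. For $\tau>0$, set

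$$g=\sum_t\eta_t+\tau\eta_{t_0}-(1+\tau)u_0\beta_{u_0},\qquad\text{so that}\quad\langle\nu,g\rangle=1+\tau/m.$$

The chosen directions are isolated. Hence, there is $\gamma<1$ such that $|\langle u,u'\rangle|\le\gamma$ whenever $u$ is chosen and $u'\ne u$ belongs to any block. If $(1+\tau)\gamma\le1$, then $\|\langle u',g\rangle\|_\infty\le1$ for all $u'\notin U_{t_0}$. The average in (7) over $U_{t_0}$ is at most

$$(1+\tau)\,\frac{|U_{t_0}|-1+\gamma}{|U_{t_0}|},$$

which is below $1$ for small $\tau$. Then $R_*(g)\le1$, which contradicts $\langle\nu,g\rangle>1$. Therefore, $\#\nu\ge sm+c$. ∎

**Proof of Proposition 3.** Write $R=R_{\rm sv}$. Let $b_1$ be the quadratic B-spline with knots $0,1,2,3$ and unit integral, and let $b_2=b_1(\cdot-1)$. For $\mu=\mathrm D^3f$, the constraints reduce to $\int b_j\,\mathrm d\mu=z_j$, $j=1,2$.

Suppose that $\mu=\sum_ka_k\delta_{x_k}$ is a solution. Orthogonal projection onto the span of $z_1,z_2$ preserves the constraints and does not increase $R$. We may thus assume that $D=2$.

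**Step 1: the predual norm.** We claim that

$$R_*(g)=\Phi(g):=\frac14\int_0^{2\pi}h_{P_g}(u(\vartheta))\,\mathrm d\vartheta.$$

A symmetric polygon $P\supset P_g$ is a sum of segments $[-w_i,w_i]$. Hence, for every $\nu\in\mathcal M$,

$$\langle\nu,g\rangle\le\|\nu\|_P=\sum_i\|\langle w_i,\nu\rangle\|_{\mathcal M}\le R(\nu)\sum_i|w_i|=\frac{R(\nu)}4\int_0^{2\pi}h_P(u(\vartheta))\,\mathrm d\vartheta.$$

Letting $P$ tend to $P_g$ gives $R_*\le\Phi$. Conversely, $\Phi(u\varphi)=\|\varphi\|_\infty$ for a unit vector $u$ and a scalar function $\varphi$. The dual norm of $\Phi$ therefore dominates $R$, so that $\Phi\le R_*$.

**Step 2: the certificate has rank one.** Let $g=q_1b_1+q_2b_2$, with $q_j\in\mathbb R^2$, be a certificate. Then $R_*(g)=1$ and $\langle\mu,g\rangle=R(\mu)>0$. Since $\Phi$ is strictly increasing in the body, (4) forces $P_g=\operatorname{conv}\{\pm g(x_k)\}$.

The $C^1$ curve $g$ stays in this polygon and passes through a nonzero vertex, at some $x\in(0,4)$. Hence, $g'(x)=0$. As $b_1'$ and $b_2'$ have no common zero in $(0,4)$, the vectors $q_1,q_2$ are dependent. We can thus write $g=ub$, where $|u|=1$, $b=\gamma_1b_1+\gamma_2b_2$, and $\|b\|_\infty=1$.

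**Step 3: the knots lie where $|b|=1$.** We have

$$R(\mu)=\sum_kb(x_k)\langle u,a_k\rangle\le\sum_k|\langle u,a_k\rangle|\le R(\mu).$$

If $|b(x_k)|<1$, then $a_k$ is therefore orthogonal to $u$. Averaging over the two unit vectors $u\cos\vartheta\pm u^\perp\sin\vartheta$ gives

$$R(\mu)\ge R(\mu)\cos\vartheta+|a_k|\sin\vartheta.$$

For small $\vartheta>0$, this forces $a_k=0$.

**Step 4: conclusion.** Since $z_1,z_2$ are independent, $\mu$ has at least two knots. So $|b|$ attains its maximum at least twice. The function $b'$ is piecewise linear, with values $0,\gamma_1,\gamma_2-\gamma_1,-\gamma_2,0$ at $0,1,2,3,4$. If $\gamma_1\gamma_2\ge0$, then $|b|$ has a single maximum point. Hence, $b$ is a multiple of $b_1-\rho b_2$ with $\rho>0$.

This function has exactly two critical points in $(0,4)$: a positive maximum and a negative minimum. The maximum is strictly decreasing in $\rho$, while the modulus of the minimum is strictly increasing. They agree at $\rho=1$ by symmetry, and hence only there. The knots are thus $x_1=4/3$ and $x_2=8/3$, where $(b_1,b_2)$ equals $(13/18,1/18)$ and $(1/18,13/18)$, respectively. Consequently,

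$$z_1+z_2=\tfrac79(a_1+a_2),\qquad z_1-z_2=\tfrac23(a_1-a_2).$$

On the other hand, $b(x_1)=-b(x_2)=\pm1$, so that

$$|a_1+a_2|\le R(\mu)=|\langle u,a_1-a_2\rangle|\le|a_1-a_2|.$$

This gives $6|z_1+z_2|\le7|z_1-z_2|$, contrary to the hypothesis. The last assertion of the proposition follows from the dichotomy in Theorem 1. ∎
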